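# Attention Adds No Groups: The State-Tracking Power of Hybrid Sequence Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid models interleave attention with recurrent layers, and they solve some recall tasks that neither kind of layer solves alone. Whether the combination also improves state tracking has remained open. Algebraic lower bounds for recurrent layers break down once a layer can reread its whole input, and threshold-circuit bounds are conditional and do not cover modular counting. We settle the question for causal models of fixed size whose activations are rounded between layers. Positional encodings may be arbitrary, weights may depend on the length, and attention sums and diagonal recurrent states may be exact. Such hybrids recognize exactly the regular languages that their recurrent layers recognize with a periodic clock. We also determine their optimal asymptotic accuracy on every finite group, and attention never raises it. For example, attention with Mamba stays at chance on parity, and allowing negative eigenvalues leaves it at chance on counting modulo 3. The results use no complexity assumption.

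## 1 Introduction

Many language models now combine attention with a state space model (SSM) or another linear recurrence (Lieber et al., 2024; Merrill et al., 2026). Their designers must choose a recurrence, and the cheapest ones have known weaknesses in state tracking, the task of following a finite automaton along a sequence. At finite precision, non-negative diagonal SSMs fail on parity (Sarrof et al., 2024), real diagonal ones fail on counting modulo 3 (Grazzi et al., 2025), and complex diagonal ones fail on non-solvable groups (Shakerinava et al., 2026).

There are reasons to think that attention could remove these weaknesses. Attention computes weighted majorities, and constant-depth majority circuits compute products in every solvable group. Hybrids are also provably stronger than either component on certain non-regular tasks (Merrill et al., 2026; Steifer, 2026).

We ask which automata a hybrid can track, given its recurrent layers. The answer is that every simple group the task needs must already be present in one layer. No arrangement of attention and other layers can produce it.

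The paper makes three contributions.

1. We characterize the regular languages recognized by hybrids of attention with any finite-state recurrences and any exact triangular linear recurrences (Theorem 4.7).
2. We determine the best asymptotic accuracy of these hybrids on uniformly random products in any finite group (Theorem 4.6).
3. We identify a failure mode shared by attention and recurrence that survives stacking, even though attention has unbounded memory (Lemma 4.5).

## 2 Background

**Groups and languages.** A finite group *divides* a semigroup if it is a homomorphic image of a group contained in that semigroup. *Tracking* a finite group $H$ means computing $x_1\cdots x_n$ from $x_1,\dots,x_n\in H$. Parity is the case of the cyclic group $C_2$.

For a set $\mathcal S$ of finite simple groups, let $H^{\mathcal S}$ be the smallest normal subgroup of $H$ whose quotient has all its composition factors in $\mathcal S$. It exists because such normal subgroups are closed under intersection.

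Let $\eta$ be the syntactic morphism of a regular language $\mathcal L\subseteq\Sigma^*$. Some $W\ge1$ satisfies $\eta(\Sigma^W)=\eta(\Sigma^{2W})$. This set is the *stable semigroup* of $\mathcal L$.

**Definability.** "Definable" refers to a fixed o-minimal expansion of the real field that contains $\exp$ and the restrictions of $\sin$ and $\cos$ to bounded intervals. Such structures exist (van den Dries and Miller, 1994), and can also contain the error function (Speissegger, 1999). Feedforward networks of a fixed shape, with the usual activations and normalizations, form a definable family as their weights vary.

We use two facts (van den Dries, 1998). First-order constructions preserve definability. In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.

**Layers.** Activations lie in a finite set $Q$, such as the floating-point vectors of a given width. A layer has a state space $X$ and an initial state $h_0$. It maps $z\in Q^n$ to $z'\in Q^n$ by running one scan for each position $t$, with query $q=z_t$:

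$$h_s=f_{t,q,s,z_s}(h_{s-1})\quad(1\le s\le t),\qquad z'_t=\rho_{t,q}(h_t).\tag{1}$$

We call $f_{t,q,s,a}:X\to X$ an *update* and $\rho_{t,q}:X\to Q$ a *readout*. The readout includes the residual connection, the feedforward network and the rounding. A layer is *recurrent* if its updates do not depend on $(t,q)$.

We allow three kinds of layer, and assign each a set $\mathcal G$ of simple groups.

- **Monotone.** Here $X=\mathbb R^d$, and the updates come from a definable family $\mathcal F$ closed under composition. Each $f\in\mathcal F$ is *monotone triangular*: coordinate $r$ of $f(h)$ depends only on the first $r$ coordinates of $h$, and is non-decreasing in the $r$-th. We set $\mathcal G=\varnothing$.
- **Triangular linear.** Here $X=\mathbb C^d$, and the updates are $h\mapsto Ah+b$ with $A$ lower triangular. For a fixed closed subgroup $\Theta$ of the unit circle, $A_{rr}\in\mathbb R_{\ge0}\,\omega\,\Theta$. The unit complex number $\omega$ may depend on $t,q,s,r$, but not on $a$. We set $\mathcal G=\{C_p: p\text{ prime},\ C_p\subseteq\Theta\}$.
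- **Finite-state.** Here $X$ is finite, and the updates lie in a monoid $K$ of maps on $X$. We let $\mathcal G$ be the set of simple groups dividing $K$.

For the first two kinds, the level sets of the readouts come from a definable family.

**Attention.** A softmax head adds $(e^\sigma,e^\sigma v)$ to a denominator and a numerator. These updates are translations, so the layer is monotone. The score $\sigma$ and value $v$ may be arbitrary functions of $(t,q,s,a)$. This covers rotary encodings, positional biases and sliding windows. The sums are exact, as in Yang et al. (2025).

Average-hard attention is also monotone. Shift its scores to be positive, start from zero, and use

$$(\mu,w)\mapsto\big(\max(\mu,\sigma),\ \mathbf 1[\mu\ge\sigma]\,w+\mathbf 1[\sigma\ge\mu]\,v\big),$$

where one coordinate of $w$ counts the maximizers. These maps are closed under composition. Breaking ties in the scores gives unique-hard attention. For several heads, concatenate the states.

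**SSMs.** Convolutions and linear recurrences with input-independent transitions, including S4 and S4D, compute weighted sums and are monotone. An input-dependent diagonal SSM with exact state is triangular linear. Its group $\Theta$ is $\{1\}$ for non-negative gates, as in Mamba, $\{\pm1\}$ for real gates, and the whole circle for complex gates. Any recurrence whose state is rounded to a fixed format is finite-state.

**Architectures.** An *architecture* $\mathcal A$ fixes $\Sigma$, $Q$, the depth $L$, and each layer's kind, state space, readout family and $\mathcal F$, $\Theta$ or $K$. Let $\mathcal G(\mathcal A)$ be the union of its layers' sets $\mathcal G$. This set is closed under taking simple divisors.

A *model* of length $n$ chooses everything else: position-dependent embeddings $\Sigma\to Q$, initial states, updates, readouts, and a map from the last activation to an answer. The architecture *recognizes* $\mathcal L$ if, for every $n\ge1$, one of its models is correct on all of $\Sigma^n$.

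## 3 Related Work

**Difficulty of state tracking for recurrent layers.** Merrill et al. (2024) place diagonal SSMs in $\mathsf{TC}^0$, which excludes non-solvable groups if $\mathsf{TC}^0\ne\mathsf{NC}^1$. The finite-precision results cited in Section 1 are unconditional. Khavari et al. (2025) prove that stacks mixing S4D and non-negative Mamba fail on parity, by an induction over layers with one case for each layer type. Alsmann et al. (2026) show that mixed SSMs recognize all regular languages in $\mathsf{AC}^0$. Nowak et al. (2026) show that the monoid of a recurrence depends on its arithmetic. For this reason, our $K$ contains the updates as they are actually executed.

**Difficulty of state tracking for attention.** Unique-hard attention and attention with constant-precision rounding after every operation lie in $\mathsf{AC}^0$ (Hao et al., 2022; Li et al., 2024). For those variants with finite-state recurrences, the cases $\mathcal S=\varnothing$ and $\mathcal S=\{C_p\}$ of Theorem 4.7 follow from circuit lower bounds (Smolensky, 1987; Barrington et al., 1992). With two primes, that route meets open conjectures about $\mathsf{ACC}^0$ (Straubing, 1994). With exact sums, attention is not in $\mathsf{AC}^0$.

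Other results restrict the positional information. Huang et al. (2025) exclude parity from a counting model of transformers with periodic and local positional predicates. The preprint arXiv:2612.47198 treats rotary encodings and linear biases. Behle et al. (2009) exclude non-solvable groups from two-variable logic with majority and modular quantifiers and regular positional predicates.

**Hybrids.** The separations of Merrill et al. (2026) and Steifer (2026) use non-regular retrieval tasks and logarithmically many bits per position. The closest statement to ours is in arXiv:2612.10530, Section 5.2, which locates the simple group divisors in stacks of attention and stable test-time-training layers. It assumes that every attention layer is a finite-state transducer, and notes that a growing key-value cache can violate this. We make no such assumption.

**Techniques.** Indistinguishable inputs on shrinking segments appear in the lower bounds of Chen et al. (2025). Our influence estimate adapts the recursion for polynomial threshold functions of Diakonikolas et al. (2010) to cascades of ordered states. With one coordinate, these are monotone branching programs in the sense of Meka and Zuckerman (2013). Barrington and Straubing (1995) apply Ramsey's theorem to programs over monoids.

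## 4 Theory

We first recall why finite-state cascades cannot create groups, and describe what recurrence achieves alone. We then give a failure mode that also applies to attention, and deduce matching lower bounds.

### 4.1 Finite-State Cascades Cannot Create Groups

In a cascade of automata, each component reads the input and the previous states of the earlier components. A *flip-flop* keeps or overwrites a bit. A *$G$-counter* multiplies its state in $G$ by its input.

**Theorem 4.1** (Krohn and Rhodes, 1965). *An automaton with transition monoid $K$ is simulated by a cascade of flip-flops and counters for simple groups dividing $K$. In any cascade of finite automata that simulates it, each such group divides the transition monoid of some component.*

The second statement does not apply to hybrids, because an attention layer is not a finite automaton.

### 4.2 State Tracking without Attention

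**Proposition 4.2.** *Let $\mathcal S$ be closed under taking simple divisors.*

1. *One recurrent layer with $\mathcal G\subseteq\mathcal S$ tracks $H$ with accuracy $1/|H^{\mathcal S}|$ on uniform inputs of every length.*
2. *Suppose that every simple divisor of the stable semigroup $S=\eta(\Sigma^W)$ of $\mathcal L$ lies in $\mathcal S$. Then two recurrent layers with $\mathcal G\subseteq\mathcal S$, given the position modulo $W$, recognize $\mathcal L$.*

*Proof.* For the first part, use an $H/H^{\mathcal S}$-counter and output a fixed member of the resulting coset. Each simple divisor of this quotient divides one of its composition factors, so it lies in $\mathcal S$.

For the second part, the first layer stores the last $W$ letters. Any composition of $W$ of its updates is constant, so its monoid contains no non-trivial group. The second layer has states $S\cup\{1\}$. At positions divisible by $W$, it multiplies its state by the image of the last $W$ letters. Every non-trivial group in its monoid lies in $S$. The two states and the position modulo $W$ determine $\eta(x_1\cdots x_t)$. ∎

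By Theorem 4.1, these layers can be rebuilt from flip-flops, one-step delays and counters for groups in $\mathcal S$. A flip-flop is a diagonal coordinate with gate $0$ or $1$, and a delay is a short convolution.

A recurrence with $G\in\mathcal G$ supplies a $G$-counter. In the triangular case, multiply one coordinate by roots of unity. In the finite-state case, parallel copies started at every state record the product in $K$.

### 4.3 A Failure Mode Shared by All Layers

Fix an architecture $\mathcal A$. Call a finite group $G$ *foreign* if none of its simple quotients lies in $\mathcal G(\mathcal A)$.

**Definition 4.3.** A *transversal* in $G^T$ is a set containing exactly one sequence with product $g$ for each $g\in G$. A function $V$ on $G^T$ is *$\varepsilon$-blind* if there are disjoint transversals, covering at least a $1-\varepsilon$ fraction of $G^T$, on each of which $V$ is constant.

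A guess of the product made from an $\varepsilon$-blind function is correct at most once on each of these transversals. Its accuracy is therefore at most $1/|G|+\varepsilon$.

A *test* for a layer is a function on $G^N$ of the form

$$y\mapsto\rho\big(F_N(y_N)\circ\cdots\circ F_1(y_1)(h)\big).\tag{2}$$

Here $h\in X$, $\rho$ is an allowed readout, and each $F_j(g)$ is a map of the layer's kind. In the triangular linear case, we require the $r$-th diagonal entry of $F_j(g)$ to lie in $\mathbb R_{\ge0}\,\omega_{j,r}\Theta$, with $\omega_{j,r}$ independent of $g$.

**Lemma 4.4.** *Let $G$ be foreign. For every layer of $\mathcal A$, every $M$ and every $\varepsilon>0$, there is an $N$ such that every $M$-tuple of tests on $G^N$ is $\varepsilon$-blind.*

Appendices A and B prove this lemma.

To pass to a stack, fix a block length $W$. A *setting* consists of a model of length $n$, a prefix $u\in\Sigma^*$, encodings $c_1,\dots,c_T:G\to\Sigma^W$, and a suffix length $m\ge1$, with $|u|+WT+m=n$. Write $c(x)=c_1(x_1)\cdots c_T(x_T)$.

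The *view* $V_\ell(x)$ lists, for **every** suffix $v\in\Sigma^m$, the layer-$\ell$ activations at the last $m$ positions of $u\,c(x)\,v$. Layer $0$ is the embedding.

**Lemma 4.5.** *Let $G$ be foreign. For all $\ell\le L$, $m\ge1$ and $\varepsilon>0$, there is a $T_\ell(m,\varepsilon)$ such that $V_\ell$ is $\varepsilon$-blind in every setting with suffix length $m$ and $T\ge T_\ell(m,\varepsilon)$. This threshold does not depend on the model, the prefix or the encodings.*

*Proof.* We use induction on $\ell$, and may assume $\varepsilon<1$. The view $V_0$ is constant, so $T_0=1$ works. Assume the claim for $\ell$. Take $N$ from Lemma 4.4 for layer $\ell+1$, with $M=m|\Sigma|^m$ and error $\varepsilon/2$.

*Choose lengths from right to left.* Put $m_N=m$, and for $j=N,\dots,1$ put

$$\tau_j=T_\ell\big(m_j,\varepsilon/(2N)\big),\qquad m_{j-1}=m_j+W\tau_j.$$

Set $T_{\ell+1}(m,\varepsilon)=\sum_j\tau_j$. Split the $T$ blocks into $N$ consecutive segments of lengths $\tau_j$, giving any surplus to the first. Exactly $m_j$ input positions follow segment $j$.

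*Choose transversals from left to right.* Suppose that transversals $P_1,\dots,P_{j-1}$ have been chosen for the earlier segments. Extend $u$ by the encodings of their members with product $1$. Apply the induction hypothesis to this prefix, to segment $j$, and to suffix length $m_j$. Let $P_j$ be any of the transversals it provides.

As these choices vary, the boxes $P_1\times\dots\times P_N$ are disjoint. They cover a fraction at least $(1-\varepsilon/(2N))^N\ge1-\varepsilon/2$ of $G^T$. Fix a box, and identify it with $G^N$ by letting $y_j$ be the product of segment $j$. This identification preserves the total product.

*On the box, layer $\ell$ is local.* Replacing $y_1$ by $1$ changes no layer-$\ell$ activation after segment 1, because the rest of the input is one of the suffixes listed in that segment's view. The prefix of segment 2 is then the one used to choose $P_2$. So replacing $y_2$ by $1$ changes no layer-$\ell$ activation after segment 2, and so on.

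Together with causality, this shows that the layer-$\ell$ activations in segment $j$ depend only on $y_j$. Those in the prefix are fixed, and those in the suffix depend only on $v$.

*Apply the next layer.* Fix $v$ and a position $t$ in the suffix. The query in (1) does not depend on $y$. The scan reaches a fixed state after the prefix, applies a map $F_j(y_j)$ across segment $j$, and applies a fixed map across the suffix up to $t$. Absorb that last map into $F_N$. The output at $t$ is then a test of the form (2).

On the box, $V_{\ell+1}$ is therefore an $M$-tuple of tests, and is $\varepsilon/2$-blind by Lemma 4.4. The transversals from all boxes together cover at least a $1-\varepsilon$ fraction of $G^T$. ∎

### 4.4 Can Attention and Recurrence Together Track More?

They cannot: both parts of Proposition 4.2 are optimal for hybrids. Appendix C derives the following theorems from Lemma 4.5.

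**Theorem 4.6.** *Let $H$ be a finite group, let $\mathcal A$ be an architecture whose alphabet contains $H$, and put $\mathcal S=\mathcal G(\mathcal A)$. For every $\varepsilon>0$ and all sufficiently large $n$, every model of $\mathcal A$ satisfies*

$$\Pr_{x\in H^n}\big[\text{the answer is }x_1\cdots x_n\big]\le\frac1{|H^{\mathcal S}|}+\varepsilon.$$

*The bound also holds if the model generates a fixed number of chain-of-thought tokens before answering.*

**Theorem 4.7.** *Let $\mathcal S$ be a set of finite simple groups closed under taking simple divisors. For a regular language $\mathcal L$, the following are equivalent.*

1. *Some architecture with $\mathcal G(\mathcal A)\subseteq\mathcal S$ recognizes $\mathcal L$.*
2. *Every simple divisor of the stable semigroup of $\mathcal L$ lies in $\mathcal S$.*
3. *A stack of recurrent layers with $\mathcal G\subseteq\mathcal S$, a periodic positional encoding and length-independent parameters recognizes $\mathcal L$.*

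## 5 Consequences

Consider diagonal SSM layers interleaved in any order with attention and convolutions. Theorem 4.7 and the constructions of Section 4.2 identify the regular languages they recognize.

- With non-negative gates, these are the languages whose stable semigroup contains no non-trivial group. Equivalently, they are the regular languages in $\mathsf{AC}^0$ (Barrington et al., 1992).
- With real gates, they are the languages whose stable semigroup contains only 2-groups.
- With complex gates, they are the languages whose stable semigroup contains only solvable groups.

Table 1 lists the corresponding accuracies from Theorem 4.6.

| Attention combined with | $C_2$ | $C_3$ | $C_{60}$ | $S_3$ | $A_4$ | $S_5$ |
|---|---|---|---|---|---|---|
| non-negative gates | 1/2 | 1/3 | 1/60 | 1/6 | 1/12 | 1/120 |
| real gates | 1 | 1/3 | 1/15 | 1/3 | 1/12 | 1/60 |
| complex gates | 1 | 1 | 1 | 1 | 1 | 1/60 |

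*Table 1. The best limiting accuracy of any fixed architecture as $n\to\infty$. Every entry is attained without attention.*

The first two rows also hold when the state is rounded coordinatewise by a monotone, saturating rule. Each coordinate update then preserves or reverses the order of a finite chain. A group of such maps acts faithfully on their common image, where only the identity and the reversal are possible. Non-negative gates exclude the reversal.

## 6 Conclusion, Limitations, and Future Directions

For causal hybrids of fixed size with rounded activations, the groups in the recurrent layers determine both the recognizable regular languages and the optimal accuracy on group products. Two directions remain open: exact non-triangular recurrences such as DeltaNet, which we cover only when their state is rounded, and the amount of depth that attention can save on tasks that recurrence already solves.

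**Limitations.** The length thresholds grow extremely fast with depth, so the theorems do not predict failure at practical lengths.

The activation set must be fixed, and we make no claim at logarithmic precision. Some restriction is necessary, since softmax transformers with growing positional encodings and unrounded activations compute parity (Kozachinskiy et al., 2026).

Causality is also necessary. Without a mask, position $k$ can test whether the input has at least $k$ ones. A second layer then obtains parity from the alternating sum of these bits.

## A Monotone Cascades Have Low Influence

Let $\mathcal F$ be a definable family of monotone triangular maps on $\mathbb R^d$, not necessarily closed under composition. Let $\mathcal U$ be a definable family of subsets of $\mathbb R^d$.

**Definition A.1.** An *$\mathcal F$-cascade* on $Y^N$ is a sequence of functions $h_0,\dots,h_N:Y^N\to\mathbb R^d$ with two properties.

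- The function $h_j$ depends only on $y_1,\dots,y_j$.
- For all $j<k$ and every choice of $y_{j+1},\dots,y_k$, some $F\in\mathcal F$ satisfies $h_k(y)=F(h_j(y))$ for all $y_1,\dots,y_j$.

For a function $f$ on $\{\pm1\}^N$, let $\mathrm{Inf}_j(f)$ be the probability that flipping coordinate $j$ of a uniform input changes $f$.

**Lemma A.2.** *There is a constant $C=C(\mathcal F,\mathcal U)$ such that, for every $\mathcal F$-cascade on $\{\pm1\}^N$ and every $U\in\mathcal U$,*

$$\sum_j\mathrm{Inf}_j\big(\mathbf 1[h_N\in U]\big)\le CN^{1-2^{-d}}.$$

*Proof.* We use induction on $d$, for all families at once. For $d=0$ the function is constant. For $d\ge1$, write points as $(\bar h,\xi)\in\mathbb R^{d-1}\times\mathbb R$, and let $U_{\bar h}\subseteq\mathbb R$ be the fibre of $U$ above $\bar h$.

*Reduction to upward-closed sets.* Let $U^{(0)}$ consist of the points $(\bar h,\xi)$ such that $U_{\bar h}$ contains all sufficiently negative reals. For $i\ge1$, let $U^{(i)}$ consist of the points such that membership in $U_{\bar h}$ alternates along some sequence $\xi_0<\dots<\xi_i\le\xi$.

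Each $U^{(i)}$ is upward closed in $\xi$ and ranges over a definable family. The fibres of $U$ have boundedly many components, so $U^{(i)}$ is empty beyond an index depending only on $\mathcal U$. Counting changes of membership along a fibre gives

$$\mathbf 1_U=\sum_{i\ge0}\mathbf 1_{U^{(i)}}\pmod 2.$$

Influence is subadditive under sums modulo 2. We may therefore assume that $U$ is upward closed in $\xi$.

*The direction of each influence.* Let $f=1$ when $h_N\in U$, and $f=-1$ otherwise. Fix $j$ and $y_{j+1},\dots,y_N$. Choose $F_+,F_-\in\mathcal F$ that carry $h_{j-1}$ to $h_N$ when $y_j=1$ and $y_j=-1$, respectively.

Both preimages $F_\pm^{-1}(U)$ are upward closed in the last coordinate, so their fibres above any $\bar h$ are nested. Define

$$D=\big\{\bar h:\ (F_-^{-1}(U))_{\bar h}\subseteq(F_+^{-1}(U))_{\bar h}\big\}.$$

The set $D$ belongs to a definable family that depends only on $\mathcal F$ and $\mathcal U$.

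Let $\sigma_j(y)=1$ if the first $d-1$ coordinates of $h_{j-1}(y)$ lie in $D$, and $\sigma_j(y)=-1$ otherwise. Then $\sigma_j$ does not depend on $y_j$, and

$$\sigma_j\cdot\big(f|_{y_j=1}-f|_{y_j=-1}\big)\ge0.$$

With $\chi_j=y_j\sigma_j$, it follows that $\mathrm{Inf}_j(f)=\mathbb E[f\chi_j]$.

*Near-orthogonality.* For $i<j$, flipping $y_i$ negates $\chi_i$, and it changes $\chi_j$ only if it changes $\sigma_j$. Hence $|\mathbb E[\chi_i\chi_j]|\le\mathrm{Inf}_i(\sigma_j)$.

The first $d-1$ coordinates of $h_0,\dots,h_{j-1}$ form a cascade for the truncations of the maps in $\mathcal F$. Apply the induction hypothesis for each fixed $y_{j+1},\dots,y_N$, and average. This gives $\sum_{i<j}\mathrm{Inf}_i(\sigma_j)\le C'N^{1-2^{1-d}}$. By Cauchy–Schwarz,

$$\Big(\sum_j\mathrm{Inf}_j(f)\Big)^2\le\mathbb E\Big[\Big(\sum_j\chi_j\Big)^2\Big]\le N+2C'N^{2-2^{1-d}}\le(1+2C')N^{2-2^{1-d}}.\qquad∎$$

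A *line in direction $j$* of $G^N$ is obtained by fixing all coordinates except the $j$-th.

**Lemma A.3.** *Given $\mathcal F,\mathcal U,G,M$ and $\varepsilon>0$, there is an $N$ with the following property. Suppose that each component of $V:G^N\to\{0,1\}^M$ has the form $\mathbf 1[h_N\in U]$, for its own $\mathcal F$-cascade and its own $U\in\mathcal U$. Then, in some direction, $V$ is constant on all but an $\varepsilon$ fraction of the lines.*

*Proof.* For each coordinate, draw two independent uniform elements of $G$, and let a uniform sign choose between them. Flipping sign $j$ has the same distribution as resampling coordinate $j$ of a uniform input.

Apply Lemma A.2 to each component for every draw, and average. For some $j$, resampling coordinate $j$ changes $V$ with probability at most $MCN^{-2^{-d}}$.

On a line where $V$ is not constant, resampling changes $V$ with probability at least $1/|G|$. The fraction of such lines in direction $j$ is therefore at most $|G|MCN^{-2^{-d}}$, which tends to zero. ∎

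## B Proof of Lemma 4.4

We first find transversals on which a product in a second monoid hardly varies. Let $\Gamma$ be a finite monoid with the discrete metric, or a closed subgroup of a torus with the maximum angular metric. In both cases, multiplication by a fixed element does not increase distances.

**Lemma B.1.** *Suppose that no simple quotient of $G$ divides $\Gamma$. For every $\delta>0$ there is a $B$ such that, for all maps $\kappa_1,\dots,\kappa_B:G\to\Gamma$, the values of $\kappa_1(y_1)\cdots\kappa_B(y_B)$ on some transversal in $G^B$ have diameter less than $\delta$.*

*Proof.* Let $\mathcal H$ be the space of closed subsets of $\Gamma\times G$ that project onto $G$. It is compact in the Hausdorff metric, and setwise multiplication on it is continuous. Call $R\in\mathcal H$ *good* if it contains points $(\gamma_g,g)$, one for each $g\in G$, with $\operatorname{diam}\{\gamma_g\}<\delta$. This is an open condition.

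*Every $E\in\mathcal H$ with $EE=E$ is good.* Such an $E$ contains a group $J$ that projects onto $G$. If $\Gamma$ is finite, take $J=eEe$ for an idempotent $e$ in the minimal ideal of $E$. This is a group, and $e$ projects to $1\in G$. In the torus case, take $J=E$, since a non-empty closed subsemigroup of a compact group is a group.

Let $(\gamma_0,1)$ be the identity of $J$. The set $G_0=\{g:(\gamma_0,g)\in J\}$ is a normal subgroup of $G$. Sending $\gamma$ to $gG_0$ whenever $(\gamma,g)\in J$ defines a homomorphism from a group in $\Gamma$ onto $G/G_0$. If $G_0\ne G$, a simple quotient of $G$ would therefore divide $\Gamma$. Hence $G_0=G$, and $E$ is good.

*Approximate idempotents are good.* There is a $\beta>0$ such that $R$ is good whenever $R$, $R'$ and $RR'$ are pairwise within distance $\beta$. Otherwise, compactness would give sets that are not good converging to some $E=EE$. This contradicts openness.

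*An approximate idempotent exists.* Partition $\mathcal H$ into finitely many classes of diameter at most $\beta$. Colour each pair $0\le i<j\le B$ by the class of

$$R_{ij}=\big\{\big(\kappa_{i+1}(y_{i+1})\cdots\kappa_j(y_j),\ y_{i+1}\cdots y_j\big):\ y_{i+1},\dots,y_j\in G\big\}.$$

For $B$ large in terms of the number of classes, Ramsey's theorem gives a monochromatic triangle $i<j<k$. Since $R_{ij}R_{jk}=R_{ik}$, the set $R_{ij}$ is good. Take sequences that witness this, and set all their other coordinates to $1$. ∎

We now prove Lemma 4.4 for each kind of layer.

**Case 1: Monotone layer.** The intermediate states in (2) form an $\mathcal F$-cascade, because $\mathcal F$ is closed under composition. Apply Lemma A.3 to the $M|Q|$ indicators of the possible outcomes of the tests. Lines in a common direction are disjoint transversals, so the tuple is $\varepsilon$-blind.

**A common step for the other cases.** Suppose that we are given $\Gamma$ as in Lemma B.1, an integer $k$, a tolerance $\delta$, and a map $\kappa_j:G\to\Gamma$ for each coordinate. Divide the $N$ coordinates into windows of length $B$. In each window, fix a transversal supplied by Lemma B.1.

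Call a window *active* for $y$ if its contents belong to that transversal. For uniform $y$, the windows are active independently, each with probability $|G|^{1-B}$. Choose $N$ so that at least $k$ windows are active with probability at least $1-\varepsilon/2$. This choice does not depend on the maps $\kappa_j$.

Put two such inputs in the same *cell* if they have the same first $k$ active windows and agree outside them. A cell is a product of $k$ window transversals, so we identify it with $G^k$. Every line of a cell is a transversal of $G^N$.

**Case 2: Finite-state layer.** Take $\Gamma=K^M$, with maps multiplied in order of application. Let $\kappa_j(g)$ list the maps $F_j(g)$ of the $M$ tests. By Theorem 4.1, a simple group dividing $K^M$ divides $K$. Since $G$ is foreign, Lemma B.1 applies.

Use the common step with $k=1$ and $\delta=1$. Each cell is a transversal on which all $M$ composite maps are constant. Hence all the tests are constant on it.

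**Case 3: Triangular linear layer.** By adding a first coordinate equal to $1$, we may assume that the updates are linear. Let $d$ denote the resulting dimension.

In each test, write the $r$-th diagonal entry of $F_j(g)$ as a non-negative number, times $\omega_{j,r}$, times an element of $\Theta$. Let $\kappa_j(g)\in\Gamma=\Theta^{Md}$ list these elements of $\Theta$. Since $\Theta$ is finite cyclic or the whole circle, every simple group dividing $\Gamma$ is some $C_p\subseteq\Theta$. So Lemma B.1 applies.

Use the common step with $\delta=1/k$, where $k$ is chosen below. Fix a cell and a test, and multiply the matrices of the fixed windows into adjacent factors. In the cell's coordinates $g_1,\dots,g_k$, the test is $\rho(h_k)$, where $h_j=A_j(g_j)h_{j-1}$ and each $A_j(g)$ is lower triangular.

Diagonal entries of triangular matrices multiply. Therefore

$$A_j(g)_{rr}=\lambda_{j,r}(g)\,\zeta_{j,r}\,e^{\mathrm i\theta_{j,r}(g)},\qquad\lambda_{j,r}(g)\ge0,\quad|\zeta_{j,r}|=1,\quad|\theta_{j,r}(g)|<1/k.$$

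We remove the rotations from the state by setting

$$\varphi_j=\sum_{i\le j}\theta_i(g_i)\in[-1,1]^d,\qquad\Omega_j=\operatorname{diag}\Big(\prod_{i\le j}\zeta_{i,r}\Big)_{r\le d},\qquad w_j=\operatorname{diag}(e^{-\mathrm i\varphi_j})\,\Omega_j^{-1}h_j.$$

For $i<j$, put $\theta=\varphi_j-\varphi_i$ and $Z=\Omega_j^{-1}A_j(g_j)\cdots A_{i+1}(g_{i+1})\,\Omega_i$. Both depend only on $g_{i+1},\dots,g_j$, and $Z_{rr}=|Z_{rr}|e^{\mathrm i\theta_r}$. Hence

$$\varphi_j=\varphi_i+\theta,\qquad w_{j,r}=|Z_{rr}|\,w_{i,r}+\sum_{s<r}Z_{rs}\,e^{\mathrm i(\varphi_{i,s}-\varphi_{i,r}-\theta_r)}\,w_{i,s}.\tag{3}$$

On states that actually occur, each angle in the exponent lies in $[-2,2]$. Replace the exponential by zero for angles outside this interval. Then (3) describes a definable family of maps on $\mathbb R^{3d}$, with parameters $(Z,\theta)$.

Order the real coordinates with those of $\varphi$ first, followed by the real and imaginary parts of each coordinate of $w$ in turn. In this order the maps are monotone triangular. Thus $(\varphi_j,w_j)_{j\le k}$ is a cascade.

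The readout is applied to $\Omega_k\operatorname{diag}(e^{\mathrm i\varphi_k})w_k$. With the same restricted exponential, its level sets in the new coordinates belong to a definable family, with $\Omega_k$ as an extra parameter.

Neither family depends on $k$, on the cell or on the test. We may therefore take $k$ from Lemma A.3, for $M|Q|$ indicators and error $\varepsilon/2$. In each cell, disjoint lines on which all tests are constant cover at least a $1-\varepsilon/2$ fraction. The cells cover at least a $1-\varepsilon/2$ fraction of $G^N$. So the tuple is $\varepsilon$-blind. ∎

## C Proofs of Theorems 4.6 and 4.7

*Proof of Theorem 4.6.* Put $G=H^{\mathcal S}$. The subgroup $G^{\mathcal S}$ is characteristic in $G$, hence normal in $H$. All composition factors of $H/G^{\mathcal S}$ lie in $\mathcal S$, so $G^{\mathcal S}=G$ by minimality. Thus $G$ is foreign.

Fix coset representatives for $G$ in $H$, and write $x_t=g_tr_t$ with $g_t\in G$ and $r_t$ a representative. Condition on $r_1,\dots,r_{n-1}$ and on $x_n$. Put

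$$a_t=r_1\cdots r_t,\qquad y_t=a_{t-1}g_ta_{t-1}^{-1}\qquad(t<n),$$

with $a_0=1$. The $y_t$ are independent and uniform in $G$. They satisfy

$$x_t=a_{t-1}^{-1}y_ta_t,\qquad x_1\cdots x_n=(y_1\cdots y_{n-1})\,a_{n-1}x_n.$$

Apply Lemma 4.5 with empty prefix, $W=1$, $T=n-1$, $m=1$ and $c_t(y)=a_{t-1}^{-1}ya_t$. For large $n$, the view $V_L$ is $\varepsilon$-blind, uniformly over the model and the conditioning.

The answer is a function of this view, and a correct answer determines $y_1\cdots y_{n-1}$. The conditional accuracy is therefore at most $1/|G|+\varepsilon$. Averaging proves the bound.

For $k$ generated tokens, use a model of length $n+k$ and take $m=k+1$. The view covers every possible continuation. It therefore determines all generated tokens and the answer, once any sampling randomness is fixed. ∎

*Proof of Theorem 4.7.* Proposition 4.2 gives $(2)\Rightarrow(3)$, and $(3)\Rightarrow(1)$ is immediate.

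For $(1)\Rightarrow(2)$, let $\mathcal G(\mathcal A)\subseteq\mathcal S$. Suppose that a simple group $G\notin\mathcal S$ divides the stable semigroup $\eta(\Sigma^W)$. Then $G$ is foreign. Choose a group $H\subseteq\eta(\Sigma^W)$ of minimum size that has a surjective homomorphism $\pi:H\to G$.

For words $u$ and $v$, define $\chi:H\to\{0,1\}$ by $\chi(\eta(w))=\mathbf 1[uwv\in\mathcal L]$. Since $\eta$ is the syntactic morphism and $|H|>1$, we can choose $u$ and $v$ so that $\chi$ is not constant. Then

$$J=\{a\in H:\ \chi(ab)=\chi(b)\text{ for all }b\in H\}$$

is a proper subgroup of $H$. By the minimality of $H$, there is a $g^*\in G\setminus\pi(J)$.

For each $g\in G$, choose $c(g)\in\Sigma^W$ with $\eta(c(g))\in\pi^{-1}(g)$. Put

$$m=W+|v|,\qquad T=T_L(m,1/2),\qquad n=|u|+WT+m.$$

Consider any model of $\mathcal A$ of length $n$. Lemma 4.5, with prefix $u$, gives a transversal on which $V_L$ is constant. Let $x$ and $x'$ be its members with products $1$ and $g^*$. Put $a=\eta(c(x))$ and $a'=\eta(c(x'))$, both of which lie in $H$.

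Since $\pi(a'a^{-1})=g^*$, we have $a'a^{-1}\notin J$. So some $b\in H$ satisfies $\chi(a'a^{-1}b)\ne\chi(b)$. Choose $w\in\Sigma^W$ with $\eta(w)=a^{-1}b$. Exactly one of the words

$$u\,c(x)\,w\,v,\qquad u\,c(x')\,w\,v$$

belongs to $\mathcal L$. Their common suffix $wv$ has length $m$, and $V_L(x)=V_L(x')$, so the model gives them the same answer. Every model of length $n$ therefore errs, and $\mathcal A$ does not recognize $\mathcal L$. ∎
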